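# Restart-independent complexity of a subspace minimization Riemannian conjugate gradient method on compact manifolds: the role of the retraction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xing, Chen and Tang proved that their subspace minimization Riemannian conjugate gradient (CG) method satisfies $\liminf\|g_k\|=0$, using estimates that do not involve its restart period $M_R$. This paper studies how far such a guarantee can be strengthened. We consider a compact manifold of dimension $d$, the differentiated retraction as vector transport, and worst-case Wolfe stepsizes with Armijo parameter below $1/2$. The initial optimality gap and the secant ratios $\|y_k\|/\|s_k\|$ are bounded by a fixed, sufficiently large constant. First, uniformly in $M_R$, the gradient norm falls below $\varepsilon$ within $\exp(O(1/\varepsilon))$ iterations, and within $O(\varepsilon^{-4})$ iterations if the retraction is conformal to first order. Second, for every other retraction, no polynomial bound uniform in $M_R$ exists when $d\ge3$, and the best such bound is $\exp(\Theta(1/\varepsilon))$ when $d\ge5$. On Stiefel manifolds with at least four rows and two columns, the polar retraction is in the polynomial class and the QR retraction is in the exponential class. Finally, the complexity in the Euclidean plane is $\Theta(\min\{M_R\varepsilon^{-2},\varepsilon^{-4}\})$.

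**Keywords:** conjugate gradient method; Riemannian optimization; retraction; iteration complexity; lower bound

**Mathematics Subject Classification:** 65K05, 90C30, 90C60

## 1. Introduction

We are interested in the number of iterations needed to find an approximate stationary point of
$$\min f(x),\quad \text{s.t. } x\in\mathcal M, \tag{1.1}$$
where $f$ is a continuously differentiable, possibly nonconvex function on a Riemannian manifold $\mathcal M$. Eigenvalue and joint diagonalization problems are standard examples [2]. An algorithm for (1.1) moves by means of a retraction, which is usually chosen for its low cost.

In Euclidean space, the CG method goes back to Hestenes and Stiefel [3]. Yuan and Stoer [4] obtained CG directions by minimizing a model on a two-dimensional subspace. Dai and Kou [5] and Liu and Liu [6] combined this idea with Barzilai–Borwein scaling. Without safeguards, methods based on conjugacy can fail on nonconvex functions, as shown by Powell [7], Dai [8], Mascarenhas [9] and Diao [10]. Chan–Renous-Legoubin and Royer [11] obtained polynomial complexity for CG methods through a restart condition. For trust-region methods whose model Hessians may grow linearly with the iteration counter, Diouane et al. [12] obtained exponential bounds.

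On manifolds, Ring and Wirth [13] analyzed a CG method with a non-expansive transport. Sato and Iwai [14] removed this restriction by scaling, and showed numerically that an expanding transport can slow the unscaled method. For gradient descent on a compact submanifold, Boumal et al. [15] proved an $O(\varepsilon^{-2})$ bound in which the retraction affects only the constant. Recently, Xing, Chen and Tang [1] built on [6] to propose the method SRCG-NWR. It accepts a subspace direction only if the secant curvature is at least a multiple of $k^{-1/2}$. They proved $\liminf\|g_k\|=0$ without requiring a non-expansive transport.

### 1.1. Contributions

The estimates in [1] do not use the restart period $M_R$, which is set to $4\dim\mathcal M$ in the experiments there. Combined with the summation argument of Zhang and Hager [16], they give $\exp(O(\varepsilon^{-2}))$ iterations. We ask for the best bound that is likewise uniform in $M_R$. All results are under Assumption 1 below. The lower bounds need an Armijo parameter below $1/2$ and a sufficiently large constant $L$ in that assumption.

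(i) On a compact manifold the bound improves to $\exp(O(1/\varepsilon))$. It improves to $O(\varepsilon^{-4})$ for retractions that are conformal to first order, a class that contains all second-order retractions (Theorem 1).

(ii) For every other retraction on every compact manifold of dimension at least five, $\exp(\Omega(1/\varepsilon))$ iterations can occur unless a periodic restart intervenes. A superpolynomial lower bound holds from dimension three on (Theorem 2). This characterizes the retractions for which a uniform polynomial bound exists (Corollary 1).

(iii) The characterization separates the QR and polar retractions (Corollary 2). In the Euclidean plane we find the order of the complexity for every $M_R$, which shows that the exponent $4$ is sharp there (Theorem 3).

To our knowledge, no such dependence on the retraction has been proved before for a Riemannian CG method. Our examples use the known technique of prescribing iterates and then interpolating [7–10, 17]. Mascarenhas [9] used Whitney's extension theorem for this purpose. Placing the data along a fractal arc is an idea from Whitney's example [18].

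### 1.2. Organization and preliminaries

Section 2 recalls the method and defines conformal retractions. Section 3 proves the upper bounds, and Section 4 proves the exponential lower bound. Section 5 treats the Stiefel manifold and the plane. Section 6 gives conclusions.

Throughout, $\mathcal M$ has dimension $d\ge2$ and no boundary. Either $\mathcal M$ is compact and $R$ is a smooth retraction, or $\mathcal M=\mathbb R^d$ and $R_x(\xi)=x+\xi$. As in the analysis of [1], the vector transport is $\mathcal T_\xi=\mathrm DR_x(\xi)$.

A *datum* is a triple $(x,f,g)$ with $f\in\mathbb R$ and $g\in T_x\mathcal M$. In a chart, let $g^\flat$ be the covector $\langle g,\cdot\rangle$ and let $|\cdot|$ be the coordinate norm. Two data are *$W$-compatible* if, in both orders,
$$|g^\flat-g'^\flat|\le W|x-x'|,\qquad |f'-f-g^\flat(x'-x)|\le W|x-x'|^2 .$$
We use two published results.

**Whitney's extension theorem** [19, Chapter VI, Theorem 4]. *Suppose that data on a subset of $\mathbb R^d$ are pairwise $W$-compatible and satisfy $|f|,|g^\flat|\le W$. Then they are the values and differentials of a function with $C^{1,1}$ norm at most $C_dW$.*

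**Assouad's theorem** [20, Proposition 4.4]. *If $n$ is an integer and $1<D<n$, then $[0,1]$ with the metric $|t-t'|^{1/D}$ has a bi-Lipschitz embedding into $\mathbb R^n$.*

## 2. The method and conformal retractions

This section fixes the algorithm, the complexity measure and the relevant property of $R$.

### 2.1. Algorithm description

Write $f_k=f(x_k)$ and $g_k=\operatorname{grad}f(x_k)$. For a direction $\eta_k$ and a stepsize $\alpha_k>0$, put $\xi_k=\alpha_k\eta_k$ and
$$x_{k+1}=R_{x_k}(\xi_k),\quad s_k=\mathcal T_{\xi_k}\xi_k,\quad y_k=g_{k+1}-\mathcal T_{\xi_k}g_k,\quad \Delta_k=-\langle g_k,\xi_k\rangle .$$
The nonmonotone Wolfe conditions are
$$f_{k+1}\le f_k+\delta_k-\sigma_1\Delta_k,\qquad \langle g_{k+1},s_k\rangle\ge-\sigma_2\Delta_k, \tag{2.1}$$
with $0<\sigma_1<\sigma_2<1$. Here $\delta_0=0$ and $\delta_k=\min\{1/(k\log(k/d+12)),\,C_k-f_k\}$ for $k\ge1$. The reference values start from $C_0=f_0$, $Q_0=1$ and obey
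$$Q_{k+1}=t_kQ_k+1,\qquad C_{k+1}=(t_kQ_kC_k+f_{k+1})/Q_{k+1},\qquad 0\le t_k\le t_{\max}<1 .$$

To define $\eta_{k+1}$, abbreviate $g=g_{k+1}$, $s=s_k$, $y=y_k$, and set
$$\mu_k=\frac{\langle s,y\rangle}{\|s\|^2},\quad \lambda=\frac{\|y\|^2}{\langle s,y\rangle},\quad \chi=\frac{\langle g,s\rangle^2}{\langle s,y\rangle\|g\|^2},\quad \zeta=\frac{\langle g,s\rangle\langle g,y\rangle}{\langle s,y\rangle\|g\|^2},$$
with $\mu_k=0$ if $s=0$. The thresholds satisfy $0.8<z_1\le1$, $0<z_2<10^{-4}$, $z_3>10^4$, $0<z_4\le10^{-4}$ and $z_5>0$. Cases 1–3 below all require the *curvature test*
$$\mu_k\ge z_2/\sqrt{k+1}. \tag{2.2}$$
The subspace minimizer [1, (3.4)] can be written as
$$\eta(\nu)=\frac{1-\zeta}{\nu}\Big(-g+\frac{\langle g,y\rangle}{\langle s,y\rangle}s\Big)-\frac{\langle g,s\rangle}{\langle s,y\rangle}s. \tag{2.3}$$

**Case 1:** If $\chi\ge z_1$, then $\eta_{k+1}=-\langle g,s\rangle s/\langle s,y\rangle$.

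**Case 2:** If $\chi<z_1$ and $\lambda\le z_3$, then $\eta_{k+1}=\eta(\nu)$ with $\nu=\frac32\lambda-\langle g,y\rangle^2/(\langle s,y\rangle\|g\|^2)$.

**Case 3:** If $\chi<z_1$, $\lambda>z_3$ and $|\zeta|\le z_4$, then $\eta_{k+1}=\eta(1)$.

**Case 4:** Otherwise, $\eta_{k+1}=-g$.

Two inner products are interchanged in the printed expansion [1, (3.8)] of Case 2. We follow [1, (3.4)], as the proof of Lemma 2 in [1] does. Direct calculation gives
$$-\langle g,\eta(\nu)\rangle=\big((1-\zeta)^2/\nu+\chi\big)\|g\|^2,\qquad \langle\eta(\nu),y\rangle=-\langle g,s\rangle. \tag{2.4}$$

**Algorithm 1** SRCG-NWR [1, Algorithm 2].

**Step 0:** Choose $x_0$ and positive integers $M_R,M_Q$. We also allow $M_R=\infty$. Put $\eta_0=-g_0$ and $k=0$.

**Step 1:** Take any $\alpha_k>0$ satisfying (2.1), and compute $x_{k+1}$.

**Step 2:** Let $r_k$ be the ratio of $f_k-f_{k+1}$ to $\frac12(\Delta_k-\langle g_{k+1},s_k\rangle)$. Call the step *quadratic* if $|r_k-1|\le z_5$, or if these two numbers differ by at most $z_5$.

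**Step 3:** Restart with $\eta_{k+1}=-g_{k+1}$ if the last $M_R$ directions all came from Cases 1–3. Also restart if, since the last restart or use of Case 4, a nonquadratic step has been followed by $M_Q$ consecutive quadratic steps. Otherwise, obtain $\eta_{k+1}$ from Cases 1–4.

**Step 4:** Increase $k$ by one and return to Step 1.

A *run* is a finite or infinite sequence produced in this way.

**Assumption 1.** *The function $f$ is continuously differentiable, $f(x_0)-\inf f\le L$, and $\|y_k\|\le L\|s_k\|$ at every step of the run.*

The last inequality is [1, (3.12)]. On a compact manifold it holds, for some $L$, whenever $f$ has a Lipschitz gradient and the steps stay within a radius depending only on $R$.

For $0<\varepsilon\le1$, let $N_L(\varepsilon,M_R)$ be the supremum of all $N$ such that some function has a run $x_0,\dots,x_N$ satisfying Assumption 1 and $\|g_k\|\ge\varepsilon$ for all $k\le N$.

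Two kinds of steps appear in our examples. A step is *clean* if
$$f_k-f_{k+1}\ge\sigma_1\Delta_k>0,\qquad |\langle g_{k+1},s_k\rangle|\le\sigma_2\Delta_k,\qquad |r_k-1|\le z_5 .$$
Clean steps satisfy the monotone strong Wolfe conditions. They satisfy (2.1) because $\delta_k\ge0$, and a run of clean steps never triggers the second restart rule. A step is *stationary* if
$$\Delta_k>0,\qquad \langle g_{k+1},s_k\rangle=0,\qquad f_{k+1}=f_k-\Delta_k/2 .$$
Stationary steps are clean when $\sigma_1<1/2$.

**Lemma 1.** *Suppose that step $k$ is stationary, (2.2) holds and no restart is due. If $u\in\operatorname{span}\{g_{k+1},s_k\}$ satisfies $\langle u,y_k\rangle=0$ and $\langle u,g_{k+1}\rangle<0$, then $\eta_{k+1}$ is a positive multiple of $u$.*

*Proof.* Since $\chi=\zeta=0$, Case 2 or Case 3 applies. By (2.4), $\eta_{k+1}$ has the three properties assumed of $u$. These determine a ray, because $\langle s_k,y_k\rangle\ne0$. □

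### 2.2. Conformal retractions

In normal coordinates at $x$, write $R_x(\xi)=\xi+\frac12A_x(\xi,\xi)+O(\|\xi\|^3)$, with $A_x$ symmetric and bilinear. Thus $A_x(u,u)$ is the initial acceleration of $t\mapsto R_x(tu)$, and $R$ is second order when $A=0$. The metric in these coordinates is Euclidean to first order. Hence, uniformly in $x$,
$$\langle\mathcal T_\xi\xi,\mathcal T_\xi w\rangle=\langle\xi,w\rangle+E_x(\xi,w)+O(\|\xi\|^3\|w\|), \tag{2.5}$$
where
$$E_x(u,w)=\langle A_x(u,u),w\rangle+\langle u,A_x(u,w)\rangle .$$

**Definition 1.** *The retraction is conformal to first order, or briefly conformal, if $E_x(u,w)=0$ for all $x$ and all orthogonal $u,w\in T_x\mathcal M$.*

**Lemma 2.** *The retraction is conformal if and only if for each $x$ there is $a\in T_x\mathcal M$ with*
$$A_x(u,w)=\langle a,u\rangle w+\langle a,w\rangle u-\langle u,w\rangle a. \tag{2.6}$$
*In that case $\|A_x(u,u)\|=\|a\|\|u\|^2$.*

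*Proof.* Formula (2.6) gives the norm identity and $E_x(u,w)=2\langle a,u\rangle\langle u,w\rangle$.

Conversely, suppose that $R$ is conformal. The vector representing $E_x(u,\cdot)$ is quadratic in $u$ and parallel to $u$. Its components $P_i$ in an orthonormal basis satisfy $u_jP_i=u_iP_j$. Hence $u_i$ divides $P_i$, and the vector equals $2\langle a,u\rangle u$ for some $a$.

After subtracting (2.6), it remains to show that $E_x=0$ implies $A_x=0$. Taking $w=u$ gives $\langle A_x(u,u),u\rangle=0$. Differentiating gives $\langle A_x(u,u),w\rangle+2\langle u,A_x(u,w)\rangle=0$. Together with $E_x=0$, this yields $A_x(u,u)=0$. □

The tensor (2.6) is the familiar change of connection under a conformal change of metric, which explains the name.

Set $p=2$ if $R$ is conformal and $p=1$ otherwise. Split $w$ in (2.5) into components parallel and orthogonal to $\xi$. This gives constants $r,K>0$ such that, for $\|\xi\|\le r$,
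$$\|\mathcal T_\xi\xi\|\le2\|\xi\|,\qquad |\langle\mathcal T_\xi\xi,\mathcal T_\xi w\rangle-\langle\xi,w\rangle|\le K\|\xi\||\langle\xi,w\rangle|+K\|\xi\|^{p+1}\|w\|. \tag{2.7}$$

## 3. Upper bounds

In this section, the positive constants $a,c,C$ depend only on $L$, $r$, $K$ and the algorithm parameters other than $M_R$. Let $\vartheta_k$ be the cosine of the angle between $-g_k$ and $\eta_k$.

**Lemma 3.** *Under Assumption 1, there is $a\in(0,1]$ such that*
$$\vartheta_k\ge a/\sqrt{k+1},\qquad \vartheta_{k+1}\ge a\mu_k .$$
*Moreover, $\sum_k\Delta_k\le C$.*

*Proof.* For a negative gradient direction the cosine is $1$, while $\mu_k\le L$. It remains to consider Cases 1–3.

In Case 2 we have $\lambda/2\le\nu\le3\lambda/2$ and $\zeta^2\le\chi\lambda$. Therefore
$$(1-\zeta)^2/\nu+\chi\ge\tfrac{2}{3z_3}\big((1-\zeta)^2+\zeta^2\big)\ge\tfrac1{3z_3}.$$
By (2.4), $-\langle g,\eta_{k+1}\rangle\ge\|g\|^2/(3z_3)$. The same bound holds in Case 1 because $\chi\ge z_1$, and in Case 3 because $|\zeta|\le z_4$.

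Put $\varrho=\|s\|\|y\|/\langle s,y\rangle$. Then $1\le\varrho\le L/\mu_k$, $|\zeta|\le\varrho$ and $\lambda=\varrho^2\mu_k$. The last term of (2.3), which is also the Case 1 direction, has norm at most $\|g\|/\mu_k$. The first term has norm at most $2\varrho|1-\zeta|\|g\|/\nu$. This is at most $8\|g\|/\mu_k$ in Case 2 and at most $4L\|g\|/\mu_k$ in Case 3. Hence $\vartheta_{k+1}\ge c\mu_k$, and (2.2) gives the other angle bound.

For the last claim we follow [16]. By (2.1), $f_{k+1}\le C_k-\sigma_1\Delta_k$. Since $Q_{k+1}\le1/(1-t_{\max})$, it follows that
$$f_{k+1}\le C_{k+1}\le C_k-\sigma_1(1-t_{\max})\Delta_k .$$
Summing over $k$ proves the claim. □

**Theorem 1.** *For all $0<\varepsilon\le1$ and all $M_R$,*
$$N_L(\varepsilon,M_R)\le\min\{CM_R\varepsilon^{-2},\ e^{C/\varepsilon}\}.$$
*If $R$ is conformal, then also $N_L(\varepsilon,M_R)\le C\varepsilon^{-4}$.*

*Proof.* Consider a run with $\|g_k\|\ge\varepsilon$ for $k\le N$. Decrease $r$ so that $Kr\le(1-\sigma_2)/2$. Call an index $k<N$ *good* if $\vartheta_{k+1}\le2\vartheta_k$.

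Let $k$ be good and put $h=\|\xi_k\|$, so that $\Delta_k=\vartheta_k\|g_k\|h$. If $h\le r$, then (2.1), (2.7) and Lemma 3 give
$$\begin{aligned}(1-\sigma_2)\Delta_k&\le\langle s_k,y_k\rangle+\langle s_k,\mathcal T_{\xi_k}g_k\rangle-\langle\xi_k,g_k\rangle\\&\le 8a^{-1}\vartheta_kh^2+Kh\Delta_k+K\|g_k\|h^{p+1}.\end{aligned} \tag{3.1}$$
Thus $\vartheta_k\|g_k\|\le C(\vartheta_kh+\|g_k\|h^p)$, and so $h\ge c\min\{\varepsilon,\vartheta_k^{1/p}\}$. This conclusion also holds if $h>r$. Every good index therefore satisfies
$$\Delta_k\ge cF(\vartheta_k),\qquad F(t)=\varepsilon t\min\{\varepsilon,t^{1/p}\}.$$

Any $M_R+1$ consecutive indices include one with $\vartheta_k=1$. That index is good and has $\Delta_k\ge c\varepsilon^2$. Lemma 3 now gives $N\le CM_R\varepsilon^{-2}$.

Next, cut $\{0,\dots,N-1\}$ after each good index. For a group $k,\dots,k+j$ ending at a good index, we have $\vartheta_{k+j}\ge2^j\vartheta_k$. Since $F$ is increasing and $F(2t)\ge2F(t)$,
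$$F(\vartheta_{k+j})\ge(j+1)F(\vartheta_k)\ge\sum_{l=k}^{k+j}F\big(a/\sqrt{l+1}\big).$$
If $j$ indices remain after the last good one, then $1\ge\vartheta_N\ge2^ja/\sqrt{N+1}$. Hence $j\le N/2$ unless $N\le C$. It follows that
$$\sum_{1\le l\le N/2}F(a/\sqrt l)\le C .$$
For $p=2$, this gives $\min\{\varepsilon^2N^{1/2},\varepsilon N^{1/4}\}\le C$, and so $N\le C\varepsilon^{-4}$. For $p=1$, the terms with $l\ge\varepsilon^{-2}$ equal $a^2\varepsilon/l$, and so $N\le C\varepsilon^{-2}e^{C/\varepsilon}$. After enlarging $C$, both cases give $N\le e^{C/\varepsilon}$. □

## 4. The exponential lower bound

In this section $\mathcal M$ is compact, $d\ge3$, $R$ is not conformal and $\sigma_1<1/2$. Fix an exponent $\theta$ and put
$$D=1+2\theta,\qquad\text{where } 0<\theta\le1,\quad \theta<(d-2)/2. \tag{4.1}$$

The idea is that $E$ produces curvature which the line search detects but $\mu_k$ does not. With a gradient of size $\ell^2$, we arrange steps of length $h$ that have $\mu_k$ of order $h$ and decrease $f$ by only about $\ell^2h^2$. The test (2.2) permits $h$ of order $k^{-1/2}$, so the decreases add up like a harmonic series. We build blocks of such steps, join the blocks, and then interpolate.

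### 4.1. The local model

Choose $x_*$ and orthonormal $e_1,e_2\in T_{x_*}\mathcal M$ with
$$\kappa:=E_{x_*}(e_1,e_2)>0 .$$
Use coordinates $x^{(1)},\dots,x^{(d)}$ centered at $x_*$ whose coordinate vectors $e_1,\dots,e_d$ are orthonormal at $0$.

For a smooth function $\varphi$ near $0$, put $G=\operatorname{grad}\varphi$ and
$$H_x(u)=\mathrm D^2(\varphi\circ R_x)(0)[u,u],\qquad \omega(x,u)=H_x(u)-E_x(u,G(x)).$$
Both are quadratic forms in $u$. For $x_+=R_x(\xi)$ and $s=\mathcal T_\xi\xi$, Taylor's formula and (2.5) give
$$\begin{aligned}\varphi(x_+)-\varphi(x)&=\langle G(x),\xi\rangle+\tfrac12H_x(\xi)+O(\|\xi\|^3),\\ \langle G(x_+),s\rangle&=\langle G(x),\xi\rangle+H_x(\xi)+O(\|\xi\|^3),\\ \langle s,G(x_+)-\mathcal T_\xi G(x)\rangle&=\omega(x,\xi)+O(\|\xi\|^3).\end{aligned} \tag{4.2}$$

**Lemma 4.** *One can choose $\varphi$ so that $G(0)=e_2$, $\omega(0,\cdot)=0$, and the differential of $\omega$ at $(0,e_1)$ is $\mathrm dx^{(1)}$.*

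*Proof.* In coordinates, $\omega(x,u)$ is the coordinate Hessian of $\varphi$ applied to $(u,u)$, plus terms involving only first derivatives of $\varphi$. Let $\varphi$ be $x^{(2)}$ plus a quadratic and a cubic form. Choose the quadratic form so that $\omega(0,\cdot)=0$. The cubic monomials $(x^{(1)})^2x^{(j)}$ then adjust the derivatives $\partial_{x^{(j)}}\omega(0,e_1)$ independently. □

Fix this $\varphi$, and note that $H_0(e_1)=\kappa$. Let $V(x)$ be the normalized orthogonal projection of $e_1$ onto $G(x)^\perp$. The function $\omega(x,V(x))$ has differential $\mathrm dx^{(1)}$ at $0$. Keeping $\varphi$ and $V$ fixed, we take it as the new first coordinate, so that
$$\omega(x,V(x))=x^{(1)}. \tag{4.3}$$

Consider the state space
$$\Sigma=\{(x,v):\|v\|=1,\ v\perp G(x)\}$$
near $q_*=(0,e_1)$. For $q=(x,v)\in\Sigma$ and small real $t,c$, put $\xi=t(v-cG(x))$ and define $\Phi(q,t,c)=(x_+,v_+)$. Here $x_+=R_x(\xi)$, and $v_+$ is the normalized projection of $\mathcal T_\xi(v-cG(x))$ onto $G(x_+)^\perp$.

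The map $\Phi$ is smooth and $\Phi(q,0,c)=q$. Let $Y$ be the vector field $\partial_t\Phi(\cdot,0,0)$ on $\Sigma$. Every smooth function $\psi$ on $\Sigma$ satisfies
$$\psi(\Phi(q,t,c))=\psi(q)+t\,Y\psi(q)+O(t^2+|tc|). \tag{4.4}$$
The $x$-component of $Y$ is $v$, so $Y\omega=Yx^{(1)}=1$ at $q_*$. By the flow-box theorem there is a submersion $I$ into $\mathbb R^{\dim\Sigma-1}$ with $YI=0$. Both $(\omega,I)$ and $(x^{(1)},I)$ are then charts of $\Sigma$ near $q_*$. On a fixed neighborhood we obtain
$$\begin{aligned}|q-q'|&=O\big(|\omega(q)-\omega(q')|+|I(q)-I(q')|\big),\\ |q-q'|&=O\big(|x-x'|+|I(q)-I(q')|\big).\end{aligned} \tag{4.5}$$

Since $1<D<d-1$, Assouad's theorem and a rescaling give a curve $\Gamma:[0,1]\to\{x^{(1)}=0\}$ with $\Gamma(0)=0$ and
$$20|t-t'|^{1/D}\le|\Gamma(t)-\Gamma(t')|\le C_\Gamma|t-t'|^{1/D}. \tag{4.6}$$

From now on, constants in $O(\cdot)$ depend only on $\mathcal M$, $R$ and the objects just fixed. We use a scale factor $\Lambda\ge1$ and a small number $\gamma$ such that $1/\gamma$ is an integer congruent to $1$ modulo $3$. How small $\gamma$ must be depends only on those objects and on $\sigma_1,\sigma_2,z_1,z_3,z_4,z_5$. In particular, it does not depend on $\Lambda$.

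### 4.2. Slow blocks

**Lemma 5.** *Let $0<\ell\le\gamma$ and $0<h\le\ell^4$, and let $o=O(\gamma)$ be a point with $o^{(1)}=0$. Put $n=4\lceil\gamma\ell/h^2\rceil$. There are data $(x_k,f_k,g_k)$ and directions $u_k$ for $0\le k\le n$, with $f_0$ arbitrary, such that $x_{k+1}=R_{x_k}(\xi_k)$ for a positive multiple $\xi_k$ of $u_k$, and the following hold.*

*(a) We have $x_k=o+O(\gamma\ell)$, $\Lambda\ell^2/2\le\|g_k\|\le2\Lambda\ell^2$ and $f_0-f_n=O(\Lambda\ell^3)$.*

*(b) For $k=0$ and $k=n$, $g_k=\Lambda\ell^2G(x_k)$. Moreover, $u_0=V(x_0)-\kappa hG(x_0)$, $u_n=e_1+O(\gamma)$ and $0<-\langle G(x_n),u_n\rangle=O(h)$.*

*(c) Every step is clean and has $\mu_k\ge\Lambda\kappa h/2$. If the curvature test is passed, Case 3 applies and returns a positive multiple of $u_{k+1}$.*

*(d) The data are pairwise $O(\Lambda/\gamma^2)$-compatible.*

*Proof.* **Step 1: a walk on the line.** Put $J=\lceil\ell^{-2}\rceil$, $m=\lceil\gamma\ell^2/h\rceil$ and $j(k)=\lfloor k/m\rfloor$. Since $\gamma\ell^2/h\ge1$, we have $m\le2\gamma\ell^2/h$. Let $\pi_0,\pi_1,\dots$ repeat the $2J$ distinct integers
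$$0,2,\dots,2J-2,\ 2J-1,2J-3,\dots,1 .$$
Let $w_0,w_1,\dots$ repeat $0,1,2,1$. Define
$$a_k=w_k+3\gamma\pi_{j(k)},\qquad \tau_k=w_{k+1}-w_k\in\{1,-1\}.$$
Then $a_0=0$, $a_k=O(\gamma\ell^{-2})$, $a_{k+1}-a_k=\tau_k+O(\gamma)$ and $\tau_{k+1}=(-1)^k\tau_k$.

The number $a_k/\gamma$ is an integer congruent to $w_k$ modulo $3$. Consequently,
$$|a_k-a_l|\ge\gamma\quad\text{unless } w_k=w_l\text{ and }\pi_{j(k)}=\pi_{j(l)}. \tag{4.7}$$
Set $\omega_*=\kappa h/\ell^2$ and $\omega_k=\omega_*+ha_k$. Then $\omega_k=\omega_*(1+O(\gamma))$ and $\omega_*=O(\gamma\ell)$.

**Step 2: the points.** We construct states $q_k=(x_k,v_k)\in\Sigma$ and numbers $c_k$ with
$$\omega(q_k)=\omega_k,\qquad |c_k/(\kappa h)-1|\le\sqrt\gamma. \tag{4.8}$$
Writing $G_k=G(x_k)$, we then put
$$u_k=\tau_kv_k-c_kG_k,\qquad g_k=\Lambda b_kG_k,\qquad b_k=\begin{cases}\ell^2,&k\text{ even},\\ \ell^2+h,&k\text{ odd}.\end{cases}$$
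Start from $x_0=o+\omega_*e_1$, $v_0=V(x_0)$ and $c_0=\kappa h$. These satisfy (4.8) by (4.3).

Suppose that (4.8) holds at some $k<n$ and that $q_k=q_0+O(\gamma\ell)$. For $0\le t\le2h$, (4.4) gives
$$\omega(\Phi(q_k,\tau_kt,\tau_kc_k))-\omega_k=\tau_kt(1+O(\gamma)).$$
By continuity, some $t=h(1+O(\gamma))$ makes this equal to $\omega_{k+1}-\omega_k$. Use this $t$ to define $\xi_k=tu_k$ and $q_{k+1}=\Phi(q_k,\tau_kt,\tau_kc_k)$.

Because $YI=0$, each step changes $I$ by $O(h^2)$. The total change is at most $O(nh^2)=O(\gamma\ell)$. By (4.5), $q_{k+1}=q_0+O(\gamma\ell)$, with a constant independent of $k$.

**Step 3: the next direction.** Write $\varphi_k=\varphi(x_k)$. We have
$$\langle G_k,\xi_k\rangle=-\kappa h^2(1+O(\sqrt\gamma)),\qquad H_{x_k}(\xi_k)=\kappa h^2(1+O(\gamma)).$$
Hence (4.2) yields
$$\varphi_{k+1}-\varphi_k=-\tfrac12\kappa h^2(1+O(\sqrt\gamma)),\qquad \langle G_{k+1},s_k\rangle=O(\sqrt\gamma\,h^2). \tag{4.9}$$
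By the definition of $v_{k+1}$,
$$s_k=\tau_kh(1+O(\gamma))\,v_{k+1}+O(\sqrt\gamma\,h^2)\,G_{k+1}. \tag{4.10}$$

Put $\hat y=G_{k+1}-\mathcal T_{\xi_k}G_k$, so that $\hat y=O(h)$ and
$$y_k=\Lambda\big((-1)^khG_{k+1}+b_k\hat y\big).$$
Since $h/\omega_*=\ell^2/\kappa$, the last line of (4.2) gives
$$\langle s_k,\hat y\rangle=t^2(\omega_k+O(h))=h^2\omega_*(1+O(\gamma)).$$
Using (4.10) and $b_k\omega_*=\kappa h(1+O(\gamma))$, we obtain
$$\begin{aligned}\langle v_{k+1},y_k\rangle&=\tau_k\Lambda\kappa h^2(1+O(\gamma)),\\ \langle G_{k+1},y_k\rangle&=(-1)^k\Lambda h(1+O(\gamma)),\\ \langle s_k,y_k\rangle&=\Lambda\kappa h^3(1+O(\sqrt\gamma)).\end{aligned} \tag{4.11}$$
Thus $\mu_k\ge\Lambda\kappa h/2$, $\chi=O(h)$, $\lambda\ge1/(2\kappa h)$ and $\zeta=O(\sqrt\gamma)$. For small $\gamma$, Case 3 applies whenever the curvature test is passed.

By (2.3) and (4.9)–(4.11), the coefficient of $v_{k+1}$ in $\eta(1)$ is $\tau_{k+1}B$, where
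$$B=\frac{\Lambda b_{k+1}}{\kappa h}(1+O(\sqrt\gamma))>0 .$$
Define $c_{k+1}$ by $\eta(1)=B(\tau_{k+1}v_{k+1}-c_{k+1}G_{k+1})$. The second identity in (2.4) becomes
$$\tau_{k+1}\langle v_{k+1},y_k\rangle-c_{k+1}\langle G_{k+1},y_k\rangle=O(h^3).$$
The first two lines of (4.11) now give $c_{k+1}=\kappa h(1+O(\gamma))$. For small $\gamma$ this error is below $\sqrt\gamma$, which closes the induction. Part (b) follows because $4$ divides $n$.

**Step 4: the values.** Let $\psi_k=0$ for even $k$, and let $\psi_k=\Lambda h(\varphi-\varphi_{mj(k)})$ for odd $k$. Define $f_k$ as the value at $x_k$ of
$$f_0+\Lambda\ell^2(\varphi-\varphi_0)+\psi_k. \tag{4.12}$$
The gradient of this function at $x_k$ is $g_k$. By (4.9),
$$\psi_k(x_k)=O(\Lambda mh^3)=O(\gamma\Lambda\ell^2h^2).$$
Therefore
$$\Delta_k=\Lambda\kappa\ell^2h^2(1+O(\sqrt\gamma)),\quad f_k-f_{k+1}=\big(\tfrac12+O(\sqrt\gamma)\big)\Delta_k,\quad \langle g_{k+1},s_k\rangle=O(\sqrt\gamma)\Delta_k .$$
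Every step is clean for small $\gamma$. This proves (a) and (c).

**Step 5: compatibility.** Suppose that $k$ and $l$ have the same parity and $j(k)=j(l)$. Then both data come from the same function (4.12), so they are $O(\Lambda)$-compatible.

For all other pairs we claim that $\gamma h=O(|x_k-x_l|)$. By (4.9),
$$|k-l|h^2=O(|\varphi_k-\varphi_l|)=O(|x_k-x_l|). \tag{4.13}$$
Hence $|I(q_k)-I(q_l)|=O(|x_k-x_l|)$, and (4.5) gives $h|a_k-a_l|=O(|x_k-x_l|)$. This proves the claim when $|a_k-a_l|\ge\gamma$. In the remaining case, (4.7) shows that $j(k)-j(l)$ is a nonzero multiple of $2J$. Then $|k-l|\ge Jm\ge\gamma/h$, and (4.13) proves the claim.

Finally, subtract the common smooth part of (4.12). The remaining data have values $O(\Lambda h^2)$ and gradients $O(\Lambda h)$. The claim makes them $O(\Lambda/\gamma^2)$-compatible. □

### 4.3. Transitions between blocks

**Lemma 6.** *Consider two blocks with parameters $(o,\ell,h)$ and $(o',\ell',h')$ and the same $\Lambda$. Assume $\ell'\le\ell$ and $20\ell\le|o'-o|\le C_\Gamma\ell$, and put $w=(o'-o)/|o'-o|$. After adding a constant to the values in the second block, the blocks can be joined by five stationary steps with the following properties.*

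*(a) Up to errors $O(\gamma\ell)$, the intermediate points are*
$$\bar x_1=o+3\ell e_1,\quad \bar x_2=o'+3\ell e_1-\ell w,\quad \bar x_3=o'+2\ell e_1,\quad \bar x_4=o'+\ell e_1 .$$
*Their gradient norms lie between $\min\{1,\kappa\}\Lambda\ell^2/2$ and $O(\Lambda\ell)$. The total decrease is $O(\Lambda\ell^3)$.*

*(b) The first step is along $u_n$ and has $\mu<0$. The second is along the negative gradient.*

*(c) Each of the last four steps has $\mu\ge\Lambda\kappa h'$. If it passes the curvature test and no restart is due, it produces the direction of the following step.*

*Proof.* Let $\bar x_0$ be the last point of the first block and $\bar x_5$ the first point of the second. Bars denote transition data, and $\mathcal T_j=\mathcal T_{\bar\xi_j}$. Note that $w$ is orthogonal to $e_1$ in coordinates.

We construct two steps forward. Put $\bar\xi_0=3\ell u_n$. Let $\bar\xi_1$ be the orthogonal projection of the coordinate vector $o'-o-\ell w$ onto $\bar s_0^\perp$. This defines $\bar x_1$ and $\bar x_2$.

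We also construct two steps backward. The map $(x,\xi)\mapsto(R_x(\xi),\mathcal T_\xi\xi)$ is a local diffeomorphism at the zero section. Hence $(\bar x_{j+1},\bar s_j)$ determines $(\bar x_j,\bar\xi_j)$, and $\bar\xi_j=\bar s_j+O(\|\bar s_j\|^2)$. With $V$ and $G$ evaluated at $\bar x_5$, set
$$\bar s_4=-\ell V,\qquad \bar y_4=-\Lambda\ell\big(G/\|G\|^2+\kappa h'V\big),\qquad \bar g_4=\mathcal T_4^{-1}(\bar g_5-\bar y_4).$$
Then $\bar s_4\perp\bar g_5$, $\bar\mu_4=\Lambda\kappa h'$ and $\bar y_4\perp V-\kappa h'G$. Also $\bar g_4=\Lambda\ell(e_2+O(\gamma))$. By (2.5),
$$\langle\bar g_4,\bar\xi_4\rangle=-\Lambda\kappa h'\ell^2-E_{\bar x_4}(\bar\xi_4,\bar g_4)+O(\Lambda\ell^4)=-\Lambda\kappa\ell^3(1+O(\gamma)). \tag{4.14}$$
Let $\bar s_3$ be the projection of $\bar\xi_4$ onto $\bar g_4^\perp$. Then $\bar s_3=-\ell(e_1+O(\gamma))$, and this defines $\bar x_3$.

Join the two parts by
$$\bar\xi_2=R_{\bar x_2}^{-1}(\bar x_3)=\ell(w-e_1+O(\gamma)),$$
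using the local inverse. The positions in (a) follow.

For $j=3,2,1$ in turn, let $\bar g_j$ be the multiple of the projection of $\bar\xi_j$ onto $\bar s_{j-1}^\perp$ determined by
$$\langle\mathcal T_j\bar g_j,\bar\xi_{j+1}\rangle=\langle\bar g_{j+1},\bar\xi_{j+1}\rangle. \tag{4.15}$$
Up to relative errors $O(\gamma)$, the three projections are $-\frac\ell2(e_1+w)$, $-\ell e_1$ and $(|o'-o|-\ell)w$. Starting from (4.14), we find that (4.15) is solvable each time, with
$$\bar g_3=\Lambda\kappa\ell^2(e_1+w+O(\gamma)),\quad \bar g_2=\Lambda\kappa\ell^2(e_1+O(\gamma)),\quad \bar g_1=-\Lambda\kappa\ell^2(w+O(\gamma)).$$
All five steps are descent steps, and $\bar g_{j+1}\perp\bar s_j$. Define the values so that the steps are stationary. This proves (a).

By (2.5) and Lemma 5(b),
$$\langle\bar s_0,\bar y_0\rangle=-\langle\bar s_0,\mathcal T_0\bar g_0\rangle=-9\Lambda\kappa\ell^4(1+O(\gamma))<0 .$$
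Since $\bar\xi_1\perp\bar s_0$, the vector $\bar g_1$ is a negative multiple of $\bar\xi_1$. This proves (b).

For $j=1,2,3$, the formulas above show that $\bar\mu_j=-\langle\bar s_j,\mathcal T_j\bar g_j\rangle/\|\bar s_j\|^2$ is at least a fixed positive multiple of $\Lambda\ell$. This exceeds $\Lambda\kappa h'$. By construction, $\bar\xi_{j+1}\in\operatorname{span}\{\bar g_{j+1},\bar s_j\}$, and (4.15) says that $\bar\xi_{j+1}\perp\bar y_j$. The vector $V-\kappa h'G$ has the same properties for $j=4$. Lemma 1 proves (c). □

### 4.4. Complexity analysis

**Lemma 7.** *Let $\ell_0,\ell_1,\dots$ be a finite or infinite positive sequence with*
$$0\le\ell_{i+1}^{-1}-\ell_i^{-1}\le\tfrac1{16},\qquad \sum_i\ell_i^D\le\gamma^D. \tag{4.16}$$
*There are $f\in C^{1,1}(\mathcal M)$ and a run with $M_R=\infty$ and clean steps, divided into consecutive stages $i=1,2,\dots$, such that:*

*(a) $\|g_k\|\ge\ell_i^2$ throughout stage $i$;*

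*(b) stages $1,\dots,i$ contain at least $\exp(\frac12\sum_{j=1}^i\ell_j)-1$ steps.*

*The $C^{1,1}$ norm of $f$ and the constant in Assumption 1 have bounds that depend on the sequence only through $\ell_0$.*

*Proof.* Define
$$o_i=\Gamma\Big(\sum_{j<i}\ell_j^D\Big),\qquad h_0=\ell_0^4,\qquad h_{i+1}^{-2}=(1+\ell_i)h_i^{-2}.$$
Since $(\ell_i/\ell_{i+1})^8\le(1+\ell_i/16)^8\le1+\ell_i$, we have $h_i\le\ell_i^4$. By (4.6), Lemmas 5 and 6 apply to the blocks $(o_i,\ell_i,h_i)$. Join these blocks in order.

Discard everything before the point $\bar x_1$ of the first transition, and assign the value $0$ to that point. The sequence then starts along the negative gradient. Stage $i$ consists of block $i$ and the intermediate points of the transition into it.

Block $j$ has at least $4\gamma\ell_jh_j^{-2}=4\gamma(h_{j+1}^{-2}-h_j^{-2})$ steps. Hence stages $1,\dots,i$ contain at least
$$4\gamma\big(h_{i+1}^{-2}-h_1^{-2}\big) \tag{4.17}$$
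steps. Since $4\gamma h_1^{-2}\ge1$ and $1+\ell_j\ge e^{\ell_j/2}$, this proves (b).

By (4.17), a step with global index $k$ that ends in stage $i$ satisfies $h_i^{-2}\le(2\ell_0^{-8}+\gamma^{-1})(k+1)$. Choose
$$\Lambda=\max\big\{2,\ 2/\kappa,\ 2z_2\kappa^{-1}(2\ell_0^{-8}+\gamma^{-1})^{1/2}\big\}.$$
Then (a) holds, and $\Lambda\kappa h_i/2\ge z_2/\sqrt{k+1}$. Thus every step passes (2.2), except for the first step of each transition, where Case 4 applies. The second restart rule is never triggered. By Lemmas 5 and 6, the sequence is a run for any function that interpolates the data.

It remains to interpolate. Let group $i$ consist of block $i$, the points $\bar x_2,\bar x_3,\bar x_4$ before it, and the point $\bar x_1$ after it, as far as these are present. Since $\ell_{i-1}=\ell_i(1+O(\gamma))$, these lie within $O(\gamma\ell_i)$ of the respective points
$$o_i,\quad o_i+\ell_i(3e_1-w),\quad o_i+2\ell_ie_1,\quad o_i+\ell_ie_1,\quad o_i+3\ell_ie_1 .$$
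In particular, the group lies within $4\ell_i$ of $o_i$.

Take two data in groups $i\le j$ that are not in a common block, and let $\delta$ be the distance between their points. Then $\delta\ge\ell_i/2$. If $i<j$, (4.6) also gives $\delta\ge(\sum_{i\le l<j}\ell_l^D)^{1/D}$. Both gradients are $O(\Lambda\ell_i)=O(\Lambda\delta)$. Because $D\le3$, the values differ by
$$O\Big(\Lambda\sum_{l=i}^j\ell_l^3\Big)=O(\Lambda\delta^3).$$
These data are therefore $O(\Lambda)$-compatible. Lemma 5(d) covers pairs in a common block.

All values and gradients are $O(\Lambda)$. Apply Whitney's theorem, and multiply the extension by a fixed cutoff supported in the chart and equal to $1$ near all the data. This gives $f$ with $C^{1,1}$ norm $O(\Lambda/\gamma^2)$. Every step has length $O(\gamma)$, so $\|s_k\|\ge\|\xi_k\|/2$. Assumption 1 follows with $L=O(\Lambda/\gamma^2)$. □

We can now prove the main result.

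**Theorem 2.** *Let $\mathcal M$ be compact with $d\ge3$, let $R$ be a smooth retraction that is not conformal, and let $\sigma_1<1/2$. Fix $\theta$ as in (4.1). In particular, $\theta=1$ is allowed when $d\ge5$.*

*(a) There are $L_0,c,\varepsilon_0>0$ such that, for all $L\ge L_0$, $0<\varepsilon\le\varepsilon_0$ and all $M_R$,*
$$N_L(\varepsilon,M_R)\ge\min\{M_R,\ \exp(c\varepsilon^{-\theta})\}.$$

*(b) For every $\rho>1/\theta$, there are $c'>0$, a single function $f$ and an infinite run with $M_R=\infty$ that satisfies Assumption 1 and*
$$\|g_k\|\ge c'(\log(k+2))^{-\rho}\qquad\text{for all }k\ge0 .$$

*In both parts the steps satisfy the monotone strong Wolfe conditions, and the objective has a Lipschitz gradient. In (a) its Lipschitz constant is bounded independently of $\varepsilon$.*

*Proof.* (a) Since $D>1$, we can fix $i_0$ with $\sum_{i\ge0}(16/(i+i_0))^D\le\gamma^D/2$. Put
$$\ell_i=\max\Big\{\sqrt\varepsilon,\ \frac{16}{i+i_0}\Big\},\qquad 0\le i<\big\lfloor\tfrac12\gamma^D\varepsilon^{-D/2}\big\rfloor .$$
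This sequence satisfies (4.16). For small $\varepsilon$, the term $\ell_0$ does not depend on $\varepsilon$, and $\sum_{i\ge1}\ell_i$ is at least a constant times $\varepsilon^{-(D-1)/2}=\varepsilon^{-\theta}$. Lemma 7 gives a run of at least $\exp(c\varepsilon^{-\theta})$ steps with $\|g_k\|\ge\varepsilon$. A finite restart period does not affect its first $M_R$ steps.

(b) Choose $\beta\in(1/D,1)$ with $2\beta/(1-\beta)\le\rho$. This is possible because the left side tends to $1/\theta$ as $\beta$ decreases to $1/D$. For large $i_0$, the sequence $\ell_i=(i+i_0)^{-\beta}$ satisfies (4.16). If $x_k$ lies in stage $i$, Lemma 7(b) gives $(i+i_0)^{1-\beta}\le C\log(k+2)$. The claim follows from Lemma 7(a). □

Theorems 1 and 2 together give the following classification.

**Corollary 1.** *Let $\mathcal M$ be compact, $d\ge3$ and $\sigma_1<1/2$. Then $\sup_{M_R}N_L(\varepsilon,M_R)$ is polynomially bounded in $1/\varepsilon$ for every $L$ if and only if $R$ is conformal. If $R$ is not conformal and $d\ge5$, this supremum is $\exp(\Theta(1/\varepsilon))$ for every sufficiently large $L$.*

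**Remark 1.** *(a) The lower bound persists under the global Assumptions 1 and 2 of [1]. On a flat torus, take $R_x(\xi)=x+\xi+\psi(\xi)$, where $\psi$ is smooth and compactly supported, $\|\mathrm D\psi\|\le1/2$, and $\psi(\xi)=(\xi^{(1)})^2e_2$ near $0$. Then $E(e_1,e_2)=2$. Since $\|\mathrm D\psi(\xi)\|\le C\|\xi\|$ and $\|\mathcal T_\xi\xi\|\ge\|\xi\|/2$, every function with a Lipschitz gradient satisfies both assumptions.*

*(b) The loss can be removed by changing the secant vector, in the spirit of the locking condition of [21]. Replace $y_k$ by*
$$\tilde y_k=y_k+\frac{\langle s_k,\mathcal T_{\xi_k}g_k\rangle-\langle\xi_k,g_k\rangle}{\|s_k\|^2}\,s_k .$$
*The terms containing $K$ then disappear from (3.1). If $s_k\ne0$ and Assumption 1 holds with $\tilde y_k$, the proof of Theorem 1 gives $O(\varepsilon^{-4})$ for every retraction.*

## 5. Examples

Section 5.1 applies the classification to two standard retractions. Section 5.2 shows that the polynomial bounds of Theorem 1 are attained. We assume $\sigma_1<1/2$ in both.

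### 5.1. The Stiefel manifold

Give $\mathrm{St}(n,m)=\{X\in\mathbb R^{n\times m}:X^TX=I\}$ the Euclidean metric. The QR retraction maps $\xi$ to the orthonormal factor in the QR decomposition of $X+\xi$, where the triangular factor has positive diagonal. The polar retraction maps $\xi$ to $(X+\xi)(I+\xi^T\xi)^{-1/2}$; see [2].

**Corollary 2.** *Let $n\ge4$ and $2\le m\le n$, and let $L$ be sufficiently large. Then $\sup_{M_R}N_L(\varepsilon,M_R)$ is $\exp(\Theta(1/\varepsilon))$ for the QR retraction and $O(\varepsilon^{-4})$ for the polar retraction.*

*For $m=2$ and the choice $M_R=4d$ of [1], there are $L,c,C,\varepsilon_0>0$ independent of $n$ such that, for $\varepsilon\le\varepsilon_0$,*
$$N_L^{\rm QR}(\varepsilon,4d)\ge\min\{4d,e^{c/\varepsilon}\},\qquad N_L^{\rm polar}(\varepsilon,4d)\le C\varepsilon^{-4}.$$

*Proof.* Put $S=\xi^T\xi$. The polar curve $t\mapsto R_X(t\xi)$ has initial second derivative $-XS$, which is normal to the manifold. Hence $A=0$.

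Let $U$ be the upper triangular matrix with $U+U^T=S$. The triangular factor of $X+t\xi$ is $I+t^2U+O(t^4)$. The QR curve is therefore $X+t\xi-t^2XU+O(t^3)$, and
$$A_X(\xi,\xi)=-X(U-U^T).$$
This vanishes exactly when $S$ is diagonal.

Take $X=(e_1,\dots,e_m)$ and $\xi=\Omega X$. For $\Omega=e_1e_2^T-e_2e_1^T$, we have $\xi\ne0$ and $S$ is diagonal. For $\Omega=e_3(e_1+e_2)^T-(e_1+e_2)e_3^T$, we have $S_{12}=1$. This is incompatible with the norm identity in Lemma 2, so the QR retraction is not conformal. Since $d\ge5$, the first claim follows.

Now let $m=2$. Both retractions commute with linear isometric embeddings of $\mathbb R^n$. The columns of $X,\xi,w$ span at most six dimensions, so the constants in (2.7) can be chosen independently of $n$. This gives the upper bound.

For the lower bound, take an example on $\mathrm{St}(4,2)$ from Theorem 2. Using a tubular neighborhood and a cutoff, extend its objective to a $C^1$ function on $\mathbb R^{4\times2}$ with the same infimum. Apply this function to the first four rows of $X\in\mathrm{St}(n,2)$. Appending zero rows to the iterates, steps and gradients gives a run with the same $L$. □

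### 5.2. The Euclidean plane

The next example is related to the conjugate orbits in [7, 10]. Here the angles must decay slowly enough to pass (2.2), and the orbit must survive periodic restarts.

**Theorem 3.** *Let $\mathcal M=\mathbb R^2$ and $\sigma_1<1/2$. There is an absolute constant $L_0$ such that, for $L\ge L_0$, $0<\varepsilon\le1$ and all $M_R$,*
$$\big\lfloor\min\{M_R\varepsilon^{-2},\varepsilon^{-4}\}\big\rfloor\le N_L(\varepsilon,M_R)\le C\min\{M_R\varepsilon^{-2},\varepsilon^{-4}\},$$
*where $C$ does not depend on $\varepsilon$ or $M_R$.*

*Proof.* The upper bound is Theorem 1. Let $N$ be the integer on the left. Divide the indices into cycles of length $M_R+1$, with a single cycle if $M_R=\infty$.

In a cycle starting at $k_0$, write $k=k_0+j$. Define positive numbers $c_j$ by
$$c_{2i}=2\max\{2^{-i},(k_0+i+1)^{-1/2}\},\qquad c_{2i+1}(c_{2i}+c_{2i+1})=c_{2i}c_{2i+2}.$$
Since $c_{2i+2}/c_{2i}\in[\frac12,1]$, we have $c_{2i+1}/c_{2i}\in[\frac13,\frac23]$. In particular, $c_j\ge\frac23(k+1)^{-1/2}$. The sums
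$$c_{2i}+c_{2i+1}=\tfrac12\Big(c_{2i}+\sqrt{c_{2i}^2+4c_{2i}c_{2i+2}}\Big)$$
are nonincreasing and less than $4$.

Let $\tau_j$ repeat $1,1,-1,-1$. Put $m_{-1}=1$ and $m_j=m_{j-1}-\tau_jc_j$. The alternating series estimate gives $-3\le m_j\le1$. Put $b_j=1$ for even $j$ and $b_j=1+c_{j-1}/c_j$ for odd $j$. Then $1\le b_j\le4$, and the definition of $c_{2i+1}$ gives, for every $j$,
$$b_{j+1}\tau_{j+1}c_{j+1}=b_j(\tau_jc_j+\tau_{j+1}c_{j+1}). \tag{5.1}$$

With one common sign for each cycle, set
$$u_k=\pm\tau_j(1,m_j),\qquad g_k=\pm\varepsilon b_j(-m_{j-1},1).$$
Use the plus sign in the first cycle. Choose each later sign so that the first component of $u_k$ changes sign at the cycle boundary. Then $\|g_k\|\ge\varepsilon$ and $\langle g_k,u_k\rangle=-\varepsilon b_jc_j$.

Each cycle starts along $-g_k$, because $m_0=-1$. Inside a cycle we have $g_{k+1}\perp u_k$, and (5.1) gives $g_{k+1}-g_k\perp u_{k+1}$. At a cycle boundary, $\langle g_{k+1},u_k\rangle=\varepsilon(1-m_j)\ge0$.

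At most two consecutive directions point left. Let $X_0,\dots,X_N$ be the permutation of $0,\dots,N$ that reverses each maximal interval $[k,k']$ for which $u_k,\dots,u_{k'-1}$ all point left. Then $|X_k-k|\le2$, and $X_{k+1}-X_k$ has the sign of the first component of $u_k$. Define
$$x_0=0,\quad f_0=0,\quad \xi_k=\varepsilon|X_{k+1}-X_k|u_k,\quad f_{k+1}=f_k-\Delta_k/2 .$$
The first coordinate of $x_k$ is $\varepsilon X_k$, and every step satisfies (2.1).

Steps inside a cycle are stationary and satisfy
$$\mu_k\ge\frac{c_j}{50}\ge\frac{1}{75\sqrt{k+1}}>\frac{z_2}{\sqrt{k+1}}.$$
By Lemma 1, the algorithm produces the prescribed directions and restarts exactly at the cycle boundaries. Since $\Delta_k\le20\varepsilon^2c_j$,
$$f_0-f_N=O\Big(\varepsilon^2\Big(1+\frac N{M_R}+\sqrt N\Big)\Big)=O(1).$$

Values assigned to adjacent nodes $\varepsilon X_k$ differ by $O(\varepsilon^2)$. Choose a smooth $F:\mathbb R\to\mathbb R$ with $F''=O(1)$ that equals $f_k$ near $\varepsilon X_k$, is monotone between adjacent nodes, and is constant on each side of $[0,\varepsilon N]$. Let $\psi$ be a smooth cutoff equal to $1$ near $0$ and supported in the open disk of radius $1/2$. The function
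$$f(x)=F(x^{(1)})+\sum_{k=0}^N\psi\Big(\frac{x-x_k}{\varepsilon}\Big)\langle g_k,x-x_k\rangle$$
interpolates the data. The summands have disjoint supports, so its Hessian and $f(x_0)-\inf f$ are bounded by absolute constants. □

## 6. Conclusions

On compact manifolds of dimension at least three, under Assumption 1 and with $\sigma_1<1/2$, the convergence theorem of [1] admits a polynomial version uniform in the restart period exactly when the retraction is conformal to first order. For all other retractions, the best uniform bound is $\exp(\Theta(1/\varepsilon))$ when $d\ge5$ and $L$ is large.

The lower bounds range over all stepsizes that the algorithm permits. They do not describe a particular line search code or typical performance. For any fixed finite $M_R$, the bound $O(M_R\varepsilon^{-2})$ takes over as $\varepsilon\to0$. We have not determined the exact order for nonconformal retractions when $d\le4$, or whether $\varepsilon^{-4}$ is attained on every compact manifold.
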